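# Learning smoothed CNF formulas from uniform random solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Yang, Yu and Zhang showed that exactly learning a $k$-CNF formula from its uniform solutions can take $\exp(\Omega(n))$ samples, even when each variable occurs in only $d=k$ clauses. We ask whether this hardness survives when each literal of the formula is negated independently with probability $\rho$. With no assumption on clause intersections, we find three phases inside the local lemma regime, for large $k$.

1. If $d<k$, then $O(\log n)$ samples suffice, even without noise.
2. If $k\le d\le(1-\rho)^{-k}/O(k^3)$, the sample complexity is polynomial in $n$. For $d<2^{k/2}/(8k)$, its exponent is $1/(g\pm O(\log k))$, where $2^{-g}=d(1-\rho)^k$, and Valiant's algorithm achieves this.
3. If $\rho<1/2$ and $d\ge(1-\rho)^{-k}2^{C_\rho\sqrt k}$, every algorithm needs $\exp(\Omega(n))$ samples.

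## 1 Introduction

A *$(k,d)$-CNF formula* $\Phi$ on $n$ Boolean variables is a conjunction of clauses, each with $k$ literals on distinct variables, in which every variable occurs at most $d$ times. The *scope* of a clause is its set of variables. We write $\mu_\Phi$ for the uniform distribution on the solutions of $\Phi$. Logarithms are to base 2, and $k,d$ are constants. We always assume the local lemma condition
$$4kd\le 2^k, \tag{1}$$
under which $\Phi$ is satisfiable.

An algorithm *exactly learns* $\Phi$ if, from i.i.d. samples of $\mu_\Phi$, it finds a formula with the same solutions. The basic algorithm for this task is clause elimination.

> **Valiant's algorithm [Val84].** List all clauses of width $k$. Output the conjunction of those that every sample satisfies.

Feng, Yang, Yu and Zhang found that the cost of exact learning depends strongly on how clauses intersect.

**Theorem 1.1** ([FYYZ25, Theorems 1.4 and 1.8]). *Fix $\eta\in(0,1)$. If any two clauses share at most $k^{1-\eta}$ variables and $k\ge\log d+o(k)+O_\eta(1)$, Valiant's algorithm exactly learns $\Phi$ from $O_{k,\eta}(\log n)$ samples. Without an intersection bound, exactly learning $(k,k)$-CNF formulas requires $\exp(\Omega_k(n))$ samples.*

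Their hard instance is a long chain of implications. Besides large intersections, it uses a precise choice of signs, and one flipped literal can break it. This suggests a question.

> *If an adversary chooses the formula but its signs are slightly noisy, can exact learning still be exponentially hard?*

The answer depends on the degree. There is a threshold at $d\approx(1-\rho)^{-k}$, where $\rho$ is the noise rate. For $\rho<1/2$, this is exponentially smaller than the degree allowed by (1).

### 1.1 Our results: Learning smoothed CNF formulas

We use Feige's model of perturbation [Fei07].

**Definition 1.2** (Smoothed formula). Let $\rho\in(0,1/2]$ be a constant and let $\Phi_0$ be any $(k,d)$-CNF formula, called the *base*. The *$\rho$-smoothing* of $\Phi_0$ negates each literal occurrence independently with probability $\rho$.

For $\rho=1/2$, the scopes are adversarial and the signs are uniformly random.

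**Problem 1.3.** Exactly learning a smoothed formula.

- **Input:** $n,k,d,\rho$, and $T$ i.i.d. samples from $\mu_\Phi$, where $\Phi$ is one $\rho$-smoothing of an unknown base.
- **Output:** A CNF formula with the same solutions as $\Phi$.

Success probabilities are taken over $\Phi$, the samples and the learner's coins. The *sample complexity* is the least $T$ for which some learner succeeds with probability at least $2/3$ on every base.

Our results are stated in terms of
$$q=(1-\rho)^k,\qquad g=\log\frac1{qd},\qquad \kappa=\left\lfloor\frac{k}{k-\log(8kd)}\right\rfloor .$$
Here $q$ is the probability that a clause is unchanged, and $g$ measures the distance to the threshold. Note that $g\le k-\log d$. We use $\kappa$ only when its denominator is positive.

#### 1.1.1 Formulas below the threshold

**Theorem 1.4.** *Suppose $g\ge3\log k+11$. For every base and every $\delta\in(0,1)$, Valiant's algorithm solves Problem 1.3 with probability at least $1-\delta$ using*
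$$T=O_k\!\left(\Big(\frac{n^{\kappa}}{\delta}\Big)^{\frac{1}{g-3\log k-10}}\log\frac n\delta\right)$$
*samples and time $O_k(n^kT)$. If the scopes are known and only clauses on those scopes are listed, the same holds with $\kappa$ replaced by $1$.*

We have $\kappa=1$ whenever $8kd<2^{k/2}$. For $\rho\le1-1/\sqrt2\approx0.29$, this covers the entire range of the theorem. For any $\rho<1/2$, we have $\kappa\le1/\log(2-2\rho)$ in that range.

Polynomially many samples are also necessary.

**Theorem 1.5.** *Suppose $g\ge3\log k+11$ and $d\ge k$. For all large $n$, there is a base on which any algorithm using at most $n^{1/(g+\log k+4)}$ samples succeeds with probability $o(1)$. This holds even if the algorithm knows the base.*

**Corollary 1.6.** *Suppose $g\ge3\log k+11$ and $d\ge k$. If $8kd<2^{k/2}$, or if the scopes are known, the sample complexity is $n^{1/(g\pm O(\log k))}$.*

For example, take uniform signs and $k\le d\le\mathrm{poly}(k)$. The sample complexity is then $n^{(1+o_k(1))/k}$, compared with $\exp(\Theta(n))$ for adversarial signs.

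#### 1.1.2 Formulas above the threshold

One might expect noise to destroy every long chain of implications, either by breaking it or by making it contradictory. This is false once $qd$ is large.

**Theorem 1.7.** *For every $\rho\in(0,1/2)$ there are constants $C_\rho$ and $k_\rho$ such that the following holds if $k\ge k_\rho$ and $g\le-C_\rho\sqrt k$. For all large $n$, there is a base on which any algorithm that succeeds with probability $1/3$ needs $\exp(\Omega_{k,\rho}(n))$ samples. This holds even if the algorithm knows the base.*

Valiant's algorithm always succeeds with $O_k(2^n\log n)$ samples, so the sample complexity here is $\exp(\Theta(n))$. Theorems 1.4 and 1.7 locate the transition from polynomial to exponential at
$$\log d=k\log\frac1{1-\rho}\pm O_\rho(\sqrt k).$$
The bases in both lower bounds have pairwise distinct scopes.

### 1.2 Our results: Learning CNF formulas of degree less than $k$

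Theorem 1.5 assumes $d\ge k$. For smaller degrees, neither noise nor an intersection bound is needed.

**Theorem 1.8.** *Let $k\ge23$ and $d\le k-1$. Valiant's algorithm exactly learns every $(k,d)$-CNF formula with probability at least $1-\delta$ from $O(k2^{5k^2}\log\frac n\delta)$ samples.*

The dependence on $n$ is optimal by [FYYZ25, Theorem 1.6]. Thus the worst-case sample complexity is $\Theta(\log n)$ at $d=k-1$ and $\exp(\Theta(n))$ at $d=k$. In particular, the hard instance in Theorem 1.1 has the smallest possible degree.

### 1.3 Related works and open problems

**Related works.** The closest work is [FYYZ25]. We use its notion of resilience, and our chains in Section 5.2 are a redundant variant of its gadget. That paper also learns fully random $k$-CNF formulas from $\widetilde O(n^{\exp(-\sqrt k)})$ samples. Theorem 1.5 shows that random signs alone cannot give such a small exponent. Learning under pairwise hard constraints was studied in [BGS14, BCŠV20]. The works [GKK24, GGZ25] estimate an external field from one solution of a known formula.

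Smoothed CNF formulas have been studied for refutation [Fei07, GKM22] and for local search [CFF+09]. The smoothed learning model of [KST09] perturbs the distribution of examples and keeps the target fixed. We know of no earlier treatment of Problem 1.3. The bound $d\le k$ appears in Tovey's satisfiability theorem [Tov84], whose matching argument is an ingredient of Theorem 1.8.

**Open problems.**

- **The critical window.** Our results leave open the range $-C_\rho\sqrt k<g<3\log k+11$. Does it contain a phase of intermediate complexity?
- **Unknown scopes at large degree.** When $\kappa>1$, our exponents differ by a factor of about $\kappa$. Valiant's algorithm does lose such a factor (Remark 5.3). Can another algorithm avoid it?

## 2 Technical overview

A *pinning* is an assignment to some of the variables. It is *feasible* if it extends to a solution.

**Definition 2.1** ([FYYZ25]). A formula $\Phi$ is *$\theta$-resilient* if every feasible pinning of $k$ variables has probability at least $\theta$ under $\mu_\Phi$.

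### 2.1 Sample complexity of Valiant's algorithm

**Proposition 2.2** ([FYYZ25, Proposition 2.2]). *Valiant's algorithm exactly learns a satisfiable $\theta$-resilient $k$-CNF formula with probability at least $1-\delta$ from $O(\frac k\theta\log\frac n\delta)$ samples.*

Indeed, with probability at least $1-(2n)^ke^{-\theta T}$, every feasible pinning of $k$ variables appears in a sample. The surviving clauses are then exactly the listed clauses that $\Phi$ implies. If we list only clauses on the scopes of $\Phi$, the same argument needs resilience only on those scopes.

To prove resilience, we extend a feasible pinning until the remaining formula satisfies the local lemma again. If this takes $t$ more variables, the original pinning has probability at least about $2^{-t-k}$. The task is to bound $t$.

For $d<k$, a potential function gives $t=O(k^2)$. For smoothed formulas, we extend the pinning along a solution $Y$, treating nearly violated clauses first, in the spirit of Beck [Bec91]. The difficulty is that $Y$ depends on all the random signs. However, $Y$ enters each step only through one of $2k$ choices. Once these choices are fixed, the process reads fresh signs, and it lasts $t$ steps with probability about $O(k^2qd)^t$. A union bound over the choices, similar to the witness counting in [MT10], gives $t\approx(\kappa\log n)/g$.

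### 2.2 Lower bound of sample complexity

Both lower bounds create a feasible pinning that forces many variables to take unlikely values. A literal that matters only under this pinning cannot be learned from few samples.

Below the threshold, we give each variable of a chain about $d/k$ chances to be forced. One more forced variable then costs a factor of about $2^{-g}$ in the probability over the noise. Among many short chains, some force about $(\log n)/g$ variables.

Above the threshold, redundancy alone does not work. A perturbed clause can force a variable the wrong way, and a contradiction anywhere makes the pinning infeasible. We therefore propagate a weaker statement: *most variables of this block are true*.

A random set of clauses passes this statement to the next block, provided the number of clauses is right. Too few force nothing, and too many are contradictory. The right number depends on the earlier noise, which the base cannot anticipate. We guess it up to a factor of two, as in [VV86], and succeed with probability at least $1/k$.

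Finally, we arrange the blocks in a tree with $8k$ children per node, so that some leaf-to-root path is likely to guess correctly at every step. The blocks grow fast enough that the root contains a constant fraction of all variables.

## 3 Resilience of CNF formulas of degree less than $k$

In this section we prove the following lemma. With Proposition 2.2, it gives Theorem 1.8.

**Lemma 3.1.** *If $k\ge23$ and $d\le k-1$, every $(k,d)$-CNF formula is $2^{-5k^2}$-resilient.*

### 3.1 Preliminaries of Lovász local lemma

Let $\mathcal B$ be a finite family of events determined by independent variables. For an event $E$, let $\Gamma(E)$ consist of the other members of $\mathcal B$ that share a variable with $E$.

**Theorem 3.2** ([EL75, HSS11]). *Suppose $x:\mathcal B\to(0,1)$ satisfies $\Pr[B]\le x(B)\prod_{B'\in\Gamma(B)}(1-x(B'))$ for all $B\in\mathcal B$. Then with positive probability no event of $\mathcal B$ occurs. Moreover, for every event $E$,*
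$$\Pr[E\mid\text{no event of }\mathcal B\text{ occurs}]\le\Pr[E]\prod_{B\in\Gamma(E)}(1-x(B))^{-1}.$$

The hypothesis passes to subfamilies. Hence each $B\in\mathcal B$ has probability at most $x(B)$, conditioned on avoiding any set of other events of $\mathcal B$.

We will use the inequality $1-x\ge2^{-2x}$ for $0\le x\le1/2$. Under (1), the theorem applies to the clauses with $x\equiv2^{1-k}$. Every pinning $y$ of a set $U$ therefore satisfies
$$\mu_\Phi(X_U=y)\le2^{-|U|}(1-2^{1-k})^{-d|U|}\le2^{-(1-1/k)|U|}. \tag{2}$$

### 3.2 A general approach to establish resilience

Let $\tau$ be a pinning. A clause is *touched* if it contains a pinned variable, and *live* if $\tau$ does not satisfy it. The *weight* $p_\tau(c)$ is the probability that a uniform completion of $\tau$ violates $c$. It equals $2^{-f}$ for a live clause with $f$ unpinned variables, and $0$ for a satisfied clause.

The *load* of an unpinned variable is the total weight of the clauses containing it. We write $\omega(\tau)$ for the total weight of the touched clauses. We call $\tau$ *calm* if no clause has weight $1$ and every unpinned variable has load at most $1/(4k)$.

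**Lemma 3.3.** *A calm pinning $\tau$ of a set $W$ is feasible, and $\mu_\Phi(X_W=\tau)\ge2^{-|W|-4\omega(\tau)}$.*

*Proof.* Consider the live clauses as constraints on the unpinned variables, and set $x(c)=2p_\tau(c)\le1/2$. The values of $x$ on the neighbours of any clause sum to at most $2k\cdot\frac1{4k}=\frac12$. So Theorem 3.2 applies.

Let $Z$ be a uniform assignment to all variables, and let $A$ be the event that $Z$ satisfies all untouched clauses. This event is independent of $Z_W$. Adding the touched clauses one at a time gives
$$\Pr[Z_W=\tau,\ Z\models\Phi]\ge2^{-|W|}\Pr[A]\prod_{c\text{ touched}}(1-2p_\tau(c))\ge2^{-|W|-4\omega(\tau)}\Pr[A]>0.$$
Now divide by $\Pr[Z\models\Phi]\le\Pr[A]$. ∎

### 3.3 A potential argument (Proof of Lemma 3.1)

Start with a feasible pinning $\sigma$ of $k$ variables. Let $j_c$ be the current number of pinned variables in clause $c$. Define
$$P=\sum_{c\text{ live}}h(j_c),\qquad h(0)=0,\qquad h(j)=j-\tfrac12\quad(j\ge1).$$
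Initially $P\le kd$.

Call a nonempty set $U$ of unpinned variables *tight* if at least $|U|$ live clauses have all their unpinned variables in $U$. We apply the following two steps for as long as possible. Each preserves feasibility and lowers $P$ by at least $1/4$ per pinned variable.

**Step 1: there is a tight set $U$.** Pin $U$ according to any solution that extends the current pinning.

Let $K$ be the set of live clauses whose unpinned variables all lie in $U$, and let $o$ count the occurrences of variables of $U$ in $K$. All clauses of $K$ become satisfied, which lowers $P$ by at least $|K|(k-\frac12)-o$. There are at most $d|U|-o$ other occurrences of $U$, and each raises $P$ by at most $1$. So the change in $P$ is at most
$$d|U|-|K|(k-\tfrac12)\le-|U|/2.$$

**Step 2: there is no tight set, but some live clause $c$ has $j_c\ge(k+2)/2$.** By feasibility, every live clause has an unpinned variable. Choose one, say $v$, in $c$.

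Since no set is tight, any $i\ge1$ live clauses together contain at least $i+1$ unpinned variables. By Hall's theorem, the live clauses can be matched to distinct unpinned variables other than $v$. Each clause can be satisfied by its matched variable. Hence both values of $v$ are feasible.

Now add the two changes in $P$ caused by the two values of $v$. A live clause that contains $v$ and has $j$ pinned variables contributes $h(j+1)-2h(j)$. This equals $\frac12$ for $j=0$ and $\frac32-j$ for $j\ge1$. The sum is therefore at most
$$\frac{d-1}2+\frac32-\frac{k+2}2\le-\frac12.$$
Pin $v$ to a value that lowers $P$ by at least $1/4$.

**Termination.** Since $P\ge0$, the process ends at a pinning $\tau$ of a set $W$ with $|W|\le k+4kd\le4k^2$. Every live clause then has at least $(k-1)/2$ unpinned variables. For $k\ge23$ we have $d\,2^{-(k-1)/2}\le1/(4k)$. Thus $\tau$ is calm, and $\omega(\tau)\le|W|/(4k)\le k$. By Lemma 3.3, $\sigma$ has probability at least $2^{-4k^2-4k}\ge2^{-5k^2}$. ∎

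## 4 Resilience of smoothed CNF formulas

Throughout this section, $\gamma=g-3\log k-9\ge2$, and $\Phi$ is the $\rho$-smoothing of a fixed base.

**Lemma 4.1.** *There is a constant $C_k\ge1$ such that, for every integer $t\ge1$, the formula $\Phi$ is $2^{-k-1-(1+\frac1{4k})t}$-resilient with probability at least $1-C_kn^\kappa2^{-\gamma t}$. For pinnings of the scopes of $\Phi$, the same holds with $\kappa$ replaced by $1$.*

*Proof of Theorem 1.4.* Take $t=\lceil\gamma^{-1}\log(2C_kn^\kappa/\delta)\rceil$. Since $\gamma\le k$, we have $(1+\frac1{4k})/\gamma\le1/(\gamma-1)$. So with probability at least $1-\delta/2$, the formula is $\theta$-resilient for some $\theta=\Omega_k\big((\delta/n^\kappa)^{1/(\gamma-1)}\big)$. Apply Proposition 2.2 with failure probability $\delta/2$. The case of known scopes is identical. ∎

### 4.1 Construction of the pinning process

Fix a feasible pinning $\sigma$ of a set $S$ of $k$ variables, and a solution $Y$ extending it. Fix orderings of the variables and clauses that do not depend on the signs. Set
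$$b=k-\log(8kd)>0,\qquad\beta=\frac1{16k^2}.$$

A clause is *heavy* if it has more than $b$ variables in $S$. Choose a maximal family of heavy clauses whose intersections with $S$ are pairwise disjoint. It has at most $\kappa$ members. From each member, choose one variable of $S$ and call it an *anchor*.

The process pins variables one at a time, always to their values in $Y$. It first pins the anchors. It then repeatedly applies the first available rule below, and stops when none is available.

- **(R0)** If an unpinned variable of $S$ shares a clause with a pinned variable, pin it.
- **(R1)** If some clause has weight at least $\beta$, take the first such clause and pin a variable through which $Y$ satisfies it.
- **(R2)** If some unpinned variable has load greater than $1/(8k)$, pin the first such variable.

Applications of (R1) and (R2) are *main steps*. All other steps pin variables of $S$, so there are at most $k$ of them. Let $\tau$ be the final pinning.

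**Lemma 4.2.** *The pinning $\tau\cup\sigma$ is calm, and $\omega(\tau\cup\sigma)\le\omega(\tau)+1/8$.*

*Proof.* By (R0), $\tau$ pins every variable of $S$ that lies in a clause of the chosen family. By maximality, $\tau$ therefore touches every heavy clause.

Consider a clause containing a variable of $S$ that $\tau$ leaves unpinned. By (R0), $\tau$ does not touch this clause, so it is not heavy. Its weight under $\tau\cup\sigma$ is thus at most $2^{b-k}=1/(8kd)$. There are at most $kd$ such clauses, and they contribute at most $1/(8k)$ to any load.

All other clauses have the same weight as under $\tau$. Under $\tau$, all weights are below $\beta$ and all loads are at most $1/(8k)$. Both claims follow. ∎

If $S$ is a scope, we may instead use any one variable of $S$ as the only anchor. Then (R0) pins all of $S$, and Lemma 4.2 still holds.

### 4.2 Length of the pinning process

Consider any sequence of pins. For a clause $c$, let $G_c$ count the literals of $c$ that have been falsified while $c$ was live. Then $M_c=2^{G_c-k}$ is the largest weight that $c$ has had. The *score* of the sequence is
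$$\Psi=\sum_{c\text{ touched}}\psi(M_c),\qquad\psi(x)=\mathbf 1[x\ge\beta]+16k\min\{x,\beta\}.$$

**Lemma 4.3.** *At every moment of the process, the number of main steps so far is at most $\Psi$. At the end, $\omega(\tau)\le\Psi/(16k)$.*

*Proof.* Each application of (R1) satisfies a live clause with $M_c\ge\beta$. So these applications number at most $\sum_c\mathbf 1[M_c\ge\beta]$, summed over touched clauses.

When (R2) pins $v$, charge each clause containing $v$ its weight just before the pin. The total charge of this step exceeds $1/(8k)$. Each individual charge is below $\beta$, because (R1) was unavailable.

After each pin in a clause, its weight doubles or becomes zero. So the nonzero charges to a fixed clause $c$ are distinct powers of two, and they sum to at most $2\min\{M_c,\beta\}$. Hence (R2) is applied at most $16k\sum_c\min\{M_c,\beta\}$ times.

Finally, $p_\tau(c)\le\min\{M_c,\beta\}$ for every clause, which gives the bound on $\omega(\tau)$. ∎

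We now remove the dependence on $S$ and $Y$. Call two variables *neighbours* if they share a clause. This relation depends only on the base. An *advice* consists of:

1. a list of at most $\kappa$ variables, with values;
2. a word of $t$ letters from $[k]\times\{\mathrm{True},\mathrm{False}\}$;
3. at most $k$ instructions of the form "the $i$-th pin gives this value to the $j$-th neighbour of the $i'$-th pinned variable", where $i,i'\le t+k$ and $j\le kd$.

The number of advices is at most
$$(2n+1)^\kappa\,(2k)^t\,\big(1+2kd(t+k)^2\big)^k. \tag{3}$$

The *replay* of an advice first pins the listed variables. After that, it follows an instruction whenever one is scheduled, and otherwise makes a main step. In a main step, it selects a clause by (R1) or, failing that, a variable by (R2). The next letter supplies the value and, for (R1), the position within the clause. The replay halts after $t$ main steps, after $t+k$ pins, when no step is available, or when the advice is invalid.

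A replay makes its decisions using only the signs of literals on variables it has already pinned. Moreover, for every $\Phi$, $\sigma$ and $Y$, some replay coincides with the pinning process, stopped at its $t$-th main step if it has one.

**Lemma 4.4.** *For each fixed advice, the final score of its replay satisfies*
$$\Pr_\Phi[\Psi\ge t]\le e^{t+k}(68k^2qd)^t.$$

*Proof.* Expose the signs of the occurrences of a variable at the moment it is pinned. Given the past, these literals are false independently, each with probability $\rho$ or $1-\rho$.

Number the clauses in the order they are first touched. There are at most $d(t+k)$ of them. Take independent uniform variables $\xi_{ij}\in[0,1]$. Generate the $j$-th exposed literal of the $i$-th clause by declaring it false when $\xi_{ij}$ is at most its conditional probability of being false.

Since $\rho\le1-\rho$, the value $G_c$ of the $i$-th clause is at most
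$$\widetilde G_i=\max\{0\le j\le k:\ \xi_{i1},\dots,\xi_{ij}\le1-\rho\}.$$
The variables $\widetilde G_i$ are i.i.d., and $\Pr[\widetilde G_i\ge j]=(1-\rho)^j\le q2^{k-j}$. As $\psi$ is nonnegative and nondecreasing, $\Psi$ is at most a sum of $d(t+k)$ independent copies of $\psi(M)$, where $M=2^{\widetilde G_1-k}$. The tail bound gives
$$\Pr[M\ge\beta]\le q/\beta=16k^2q,\qquad\mathbb E[M]\le(k+1)q\le2kq.$$

Define $\lambda$ by $e^{-\lambda}=68k^2qd$. Then $0<\lambda\le k$, so $16k\lambda\beta\le1$. Using $e^x\le1+2x$ on $[0,1]$, we get
$$e^{\lambda\psi(M)}\le1+32k\lambda M+e^{\lambda+1}\mathbf 1[M\ge\beta].$$
Since $\lambda\le e^{\lambda-1}$, it follows that
$$\mathbb E\,e^{\lambda\psi(M)}\le1+k^2qe^\lambda\Big(\frac{64}e+16e\Big)\le1+68k^2qe^\lambda=1+\frac1d.$$
Markov's inequality now gives $\Pr[\Psi\ge t]\le e^{-\lambda t}e^{t+k}$. ∎

### 4.3 Putting everything together

*Proof of Lemma 4.1.* We have $2k\cdot e\cdot68k^2qd\le\frac34\,2^{-\gamma}$. The factor $(3/4)^t$ absorbs the polynomial in $t$ in (3), up to a constant depending only on $k$. By Lemma 4.4 and a union bound, all replays have score below $t$, except with probability $C_kn^\kappa2^{-\gamma t}$.

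Suppose this event holds, and take any feasible $\sigma$. By Lemma 4.3, its process stops after fewer than $t$ main steps, and $\omega(\tau)\le t/(16k)$. The pinning $\tau\cup\sigma$ has at most $t+k$ variables. By Lemmas 4.2 and 3.3,
$$\mu_\Phi(X_S=\sigma)\ge2^{-(t+k)-t/(4k)-1/2}.$$
When $S$ is a scope, we only need advices that list one variable. This replaces $\kappa$ by $1$ in (3). ∎

## 5 Information-theoretic lower bounds of sample complexity

### 5.1 Hidden signs

A *probe* is a clause with a designated *private* variable that occurs in no other clause. For a probe $c$, let $E_c$ be the event that its other $k-1$ literals are false. We call $c$ *$\varepsilon$-hidden* in $\Phi$ if $0<\mu_\Phi(E_c)\le\varepsilon$.

**Lemma 5.1.** *For every integer $R\ge1$, a learner that knows the base and uses $T$ samples succeeds with probability at most*
$$\Pr_\Phi[\text{fewer than }R\text{ probes are }\varepsilon\text{-hidden}]+RT\varepsilon+(1-\rho)^R.$$

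*Proof.* Changing the sign of a private literal simply negates that coordinate in every solution. So the law of the non-private coordinates, and hence the set of hidden probes, does not depend on the private signs.

Condition on all non-private signs, and suppose at least $R$ probes are hidden. Select $R$ of them, and condition on the private signs of the rest. The $R$ selected signs remain independent, and each sign vector has probability at most $(1-\rho)^R$. Different vectors give different solution sets, because every selected $E_c$ has positive probability.

With probability at least $1-RT\varepsilon$, no selected $E_c$ occurs in any sample. This event is independent of the selected signs. Given this event and all other coordinates, the selected private coordinates are independent fair coins. The samples are then independent of the selected signs, so the learner is correct with probability at most $(1-\rho)^R$. ∎

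### 5.2 Sample complexity below the threshold

For a set $I$ of $k-1$ variables, write $I\to v$ for the clause $v\vee\bigvee_{u\in I}\neg u$.

**Definition 5.2** (Chain). A $(w,a,\ell)$-*chain* has a *trigger* $U_0$ of $k-1$ variables, a private variable $z$, and layers $U_i=\{v_{i,j}:j\in\mathbb Z_w\}$ for $1\le i\le\ell$. Fix distinct $(k-1)$-subsets $I_1,\dots,I_a$ of $\mathbb Z_w$. The clauses are:

- the probe $U_0\to z$;
- the clauses $U_0\to v$ for $v\in U_1$;
- for $1\le i<\ell$ and $j\in\mathbb Z_w$, the $a$ clauses $\{v_{i,j+u}:u\in I_e\}\to v_{i+1,j}$, where $e\in[a]$.

Trigger variables have degree $w+1$, and all other variables have degree at most $ak$.

A smoothed chain is *intact* if the $w+1$ clauses on $U_0$ are unchanged, and both of the following hold for each $v\in U_2\cup\dots\cup U_\ell$:

- at least one of the $a$ clauses pointing to $v$ is unchanged;
- the all-true assignment satisfies all $a$ of them.

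In an intact chain, the all-true assignment is a solution, and setting the trigger to true forces all $w\ell$ layer variables to true. By (2), its probe is $2^{-(1-1/k)w\ell}$-hidden.

*Proof of Theorem 1.5.* Take $(w,a)=(k-1,1)$ if $d\le2k$, and $(w,a)=(2k,\lfloor d/k\rfloor)$ otherwise. In the second case there are enough subsets, since $\binom{2k}{k-1}\ge2^{k-1}\ge a$. In both cases the chain has degree at most $d$, and $d/(2k)\le a\le d/k$.

A clause is unchanged with probability $q$. It is violated by the all-true assignment with probability $\rho(1-\rho)^{k-1}\le q$. By considering the outcomes with exactly one unchanged clause, we see that the two conditions at a given $v$ hold with probability at least
$$aq(1-2q)^{a-1}\ge\frac{aq}2\ge\frac{qd}{4k}=2^{-g'},\qquad\text{where }g'=g+\log k+2.$$
Different variables $v$ involve disjoint sets of clauses. So the chain is intact with probability at least $q^{2k+1}2^{-g'w\ell}$.

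Set $\ell=\lfloor(\log n-2\log\log n)/(g'w)\rfloor$. Let the base consist of as many disjoint chains as fit, with the remaining variables isolated. There are $\Omega_k(n/\log n)$ chains, and each is independently intact with probability $\Omega_k(\log^2n/n)$. So for every fixed $R$, with probability $1-o(1)$, at least $R$ probes are $\varepsilon$-hidden, where
$$\varepsilon=O_k\Big((\log^2n/n)^{(1-1/k)/g'}\Big).$$

Since $d\ge k$, we have $g'\le k+2$. The hypothesis on $g$ also gives $k>4$. Together these imply $(1-1/k)/g'>1/(g'+2)$. Hence $T\varepsilon=o(1)$ for $T\le n^{1/(g'+2)}$.

Lemma 5.1 bounds the success probability by $(1-\rho)^R+o(1)$. As $R$ is arbitrary, the theorem follows. ∎

**Remark 5.3.** Valiant's algorithm can need more samples than this. Let $d>2k$ and $j=\lceil k-\log(d/k)\rceil$. Remove the probe, and replace each clause $U_0\to v$ by $2^{k-1-j}$ clauses that keep the first $j$ trigger literals and take all sign patterns on the other trigger variables. The degree is still at most $d$, and an intact chain is now triggered by only $j$ variables.

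The same calculation yields $\lfloor k/j\rfloor$ intact chains with probability $1-o(1)$. Triggering all of them is a feasible pinning of at most $k$ variables, with probability at most $\varepsilon^{\lfloor k/j\rfloor}$. Valiant's algorithm fails unless it sees this pinning, so it needs at least $n^{\lfloor k/j\rfloor/(g+\log k+4)}$ samples. Here $j$ differs from the denominator of $\kappa$ by $O(\log k)$.

### 5.3 Sample complexity above the threshold

Fix $\rho\in(0,1/2)$ and let $k$ be sufficiently large in terms of $\rho$. Set
$$r=\lceil\sqrt k\,\rceil,\qquad s=k-r-2,\qquad\eta=\frac{10\rho}{(1-2\rho)r}\le\frac14,\qquad L=8k,\qquad B=2L.$$

For an assignment $x$ to a block of variables, let $\varphi(x)$ be its fraction of false values. A set of assignments to a block is *biased* if it is nonempty and all its members satisfy $\varphi(x)\le\eta$.

Suppose a block has false fraction $\varphi$. After smoothing, a positive literal on a uniformly chosen variable of the block is false with probability
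$$f(\varphi)=\rho+(1-2\rho)\varphi.$$
For a negative literal, the probability is $1-f(\varphi)$. Put $\pi(\varphi)=(1-f(\varphi))^s$, which is decreasing in $\varphi$.

We have $f(\eta)=\rho(1+10/r)\le1/2$ and $1-f(\eta)\ge(1-\rho)(1-10/r)$. For $r\ge20$, these give
$$f(\eta)^r\ge2^{10}\rho^r,\qquad\pi(\eta)\ge q\,2^{-20r},\qquad\pi(0)/\pi(\eta)\le2^s. \tag{4}$$

Finally, define
$$\Delta=\frac1{4\pi(\eta)\rho^r},\qquad D=kB\Delta,\qquad d_0=(L+1)(6D+1).$$
By (4), $\log d_0\le\log(1/q)+C_\rho\sqrt k$ for a suitable constant $C_\rho$. This is the constant in Theorem 1.7, so it suffices to build a base of degree at most $d_0$. Since $\rho<1/2$, for large $k$ we also have
$$4kd_0\le2^{k-r}. \tag{5}$$

#### 5.3.1 Passing bias from one block to the next

**Definition 5.4** (Link). Let $U$ and $U'$ be disjoint blocks of sizes $N$ and $N'=BN$. A random *link* from $U$ to $U'$ uses a fresh auxiliary block $A$ of size $N'$, and is generated as follows.

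1. Choose $m$ uniformly among the powers of two in the interval $\big(N'/(8\pi(0)\rho^r),\ \Delta N'\big]$.
2. Generate $m$ independent clauses. Each has $s$ negative literals on $U$, then $r$ positive literals on $U'$, then two literals with uniform signs on $A$. Variables are drawn uniformly with replacement.
3. Simultaneously discard every clause that repeats a variable, has the same scope as another clause, or contains a variable occurring in at least $6D$ other clauses.

A link has degree at most $6D+1$.

**Lemma 5.5.** *Let $N$ be sufficiently large in terms of $k$ and $\rho$. Fix a biased set $\mathcal X$ of assignments to $U$. Generate a link and smooth it. Let $\mathcal Y$ be the set of assignments to $U'$ that satisfy the smoothed link together with some $x\in\mathcal X$ and some assignment to $A$. Then $\mathcal Y$ is biased with probability at least $1/(2k)$.*

*Proof.* Choose $x^*\in\mathcal X$ with the largest false fraction, and put $\pi^*=\pi(\varphi(x^*))$. By (4), there are at most $s+1\le k$ choices of $m$. Exactly one of them satisfies
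$$N'/8<m\pi^*\rho^r\le N'/4. \tag{6}$$
Condition on this choice. For the analysis, we smooth all $m$ clauses, including those that are discarded. All error terms below are uniform in $\mathcal X$.

*The set $\mathcal Y$ is nonempty.* Assign $x^*$ to $U$ and set all of $U'$ to true. Call a clause *open* if its first $k-2$ literals are false. Each clause is open with probability $\pi^*\rho^r$, independently of its auxiliary literals.

The auxiliary pairs of the open clauses form a multigraph on $A$, possibly with loops. Suppose no component has more edges than vertices. Then each edge can be assigned a distinct endpoint, so the auxiliary variables can satisfy all open clauses.

Otherwise, some component contains two cycles, and hence contains a path on $h\ge1$ vertices with two further edges between its vertices. By (6), the expected number of such configurations is at most
$$\sum_{h\ge1}(N')^h\,h^4\left(\frac{2m\pi^*\rho^r}{(N')^2}\right)^{h+1}\le\frac1{N'}\sum_{h\ge1}h^42^{-h-1}=o(1).$$
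Discarding clauses preserves satisfiability. So $\mathcal Y\ne\emptyset$ with probability $1-o(1)$.

*Assignments with too many false values violate many clauses.* Fix $x\in\mathcal X$, an assignment $y$ to $U'$ with $\varphi(y)>\eta$, and any assignment to $A$. The clauses are violated independently, each with probability
$$\tfrac14\,\pi(\varphi(x))\,f(\varphi(y))^r\ge2^8\pi^*\rho^r.$$
By (6), the expected number of violated clauses exceeds $32N'$. By the Chernoff bound, the probability of at most $16N'$ violations is at most $e^{-4N'}$.

There are at most $2^{3N'}$ assignments to the three blocks. So with probability $1-o(1)$, every assignment of the above kind violates more than $16N'$ clauses.

*Few clauses are discarded.* A given clause repeats a variable with probability at most $k^2/N$. It shares its scope with another clause with probability at most $m(k/N)^k$.

For each of its variables, the number of other clauses containing that variable is binomial with mean at most $mk/N\le D$. This number reaches $6D$ with probability at most $2^{-6D}$. Hence the expected number of discarded clauses is at most
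$$\frac{mk^2}N+m^2\Big(\frac kN\Big)^k+mk\,2^{-6D}\le O_{k,\rho}(1)+D2^{-6D}N'\le N'.$$
By Markov's inequality, at most $16N'$ clauses are discarded with probability at least $15/16$.

When all three conclusions hold, $\mathcal Y$ is biased. The overall probability is at least $\frac1k\big(\frac{15}{16}-o(1)\big)\ge\frac1{2k}$. ∎

#### 5.3.2 A tree of links

Fix a multiple $N_0\ge k$ of $k-1$ that is large enough for Lemma 5.5.

**Definition 5.6** (Tree gadget). Take a complete $L$-ary tree of height $H$. Give each node at height $i$ its own block of $N_i=N_0B^i$ variables. At each leaf, place a $(k-1,\,1,\,N_0/(k-1))$-chain whose layers together form the block of that leaf. Add an independent link from each child's block to its parent's block.

A variable lies in at most $L+1$ links, or in one chain and at most one link. So the gadget has degree at most $d_0$.

The blocks at height $i$ contain $2^{i-H}N_H$ variables in total. Including auxiliary, trigger and private variables, the gadget therefore has at most $(2L+3)N_H$ variables.

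After smoothing, let $\Phi_u$ consist of the chains and links within the subtree of a node $u$. Call $u$ *good* if this subtree has a probe $c$ such that the solutions of $\Phi_u$ in $E_c$, restricted to the block of $u$, form a biased set.

**Lemma 5.7.** *For all sufficiently large $H$, the root is good with probability at least $1/2$, over the links and the smoothing.*

*Proof.* Let $p_i$ be the probability that a node at height $i$ is good. A leaf with an intact chain is good. So $p_0$ is a positive constant independent of $H$.

Let $u$ be a child of $u'$. If $u$ is good, select a probe $c$ witnessing this, by a fixed rule that depends only on $\Phi_u$. Let $\mathcal X$ be the corresponding biased set. Say that $u$ *transmits* if it is good and the set $\mathcal Y$ obtained from $\mathcal X$ and the link from $u$ to $u'$ is biased.

This link and its smoothing are independent of $\Phi_u$. By Lemma 5.5, a child at height $i$ transmits with probability at least $p_i/(2k)$. Different children transmit independently.

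We claim that $u'$ is good if $u$ transmits. The other children's subtrees and links meet $\Phi_u$ and its link only in the block of $u'$. Pin that block to any $y$. Each of those other clauses keeps at least $k-r$ unpinned variables. By (5) and Lemma 3.3, they can all be satisfied.

Hence the solutions of $\Phi_{u'}$ in $E_c$, restricted to the block of $u'$, form exactly the set $\mathcal Y$. This proves the claim. It follows that
$$p_{i+1}\ge1-\Big(1-\frac{p_i}{2k}\Big)^{8k}\ge1-e^{-4p_i}\ge\min\{2p_i,\tfrac12\}.$$
So $p_H\ge1/2$ once $H\ge\log(1/p_0)$. ∎

*Proof of Theorem 1.7.* Choose $R$ with $(1-\rho)^R\le0.1$. Choose $J$ such that $J$ fair coins give at least $R$ heads with probability at least $0.9$. Both depend only on $\rho$. Let $H$ be the largest height with $J(2L+3)N_H\le n$. Then $N_H=\Omega_{k,\rho}(n)$.

By Lemma 5.7 and averaging, we can fix the links so that the root is good with probability at least $1/2$ over the smoothing alone. Let the base consist of $J$ disjoint copies of this fixed gadget, with the remaining variables isolated. With probability at least $0.9$, at least $R$ copies have a good root.

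Each such copy has a probe $c$ for which $E_c$ has positive probability and forces at least three quarters of the root block to be true. At most $2^{0.82N_H}$ assignments to that block have this property. By (2),
$$0<\mu_\Phi(E_c)\le2^{0.82N_H}\cdot2^{-(1-1/k)N_H}\le2^{-N_H/10}.$$
Lemma 5.1 now bounds the success probability of any learner by $0.2+RT\,2^{-N_H/10}$. For this to reach $1/3$, we need $T=\exp(\Omega_{k,\rho}(n))$. ∎
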